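# Minimax-Optimal Lagrangian Policy Optimization for Safe Multi-Agent Reinforcement Learning without Strict Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic two-player zero-sum constrained Markov games with unknown independent transitions, adversarial rewards, and stochastic utilities. Ding et al. (2023) bound regret and constraint violation in these games by $\tilde O((|X|+|Y|)L\sqrt{T(|A|+|B|)})$, assuming full information and strict feasibility. We give a decentralized algorithm that attains $\tilde O(L\sqrt{T(|X||A|+|Y||B|)})$ for both, plus a term polylogarithmic in $T$, and we prove matching lower bounds. The algorithm uses only bandit feedback, needs no strict feasibility, and tolerates adaptive rewards. It competes with all feasible policy pairs at once and controls violation on every time interval. Here $T$ is the number of episodes, $L$ is the horizon, and $(X,A)$, $(Y,B)$ are the players' state and action spaces.

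## 1. Introduction

In safe reinforcement learning (RL), an agent optimizes a reward while keeping its expected resource use within a budget (Altman, 1999). When competing agents share the budget, the model becomes a constrained Markov game (MG). Ding et al. (2023) gave the first regret analysis for zero-sum constrained MGs with unknown independent transitions. They left open sharper rates, lower bounds, and rational algorithms, that is, algorithms that learn a best response to a stationary opponent.

For a single unconstrained agent, the optimal rate was recently established against oblivious losses (Li and Tsuchiya, 2026; Zhang, 2026). Those theorems do not cover a game. A player's loss depends on the opponent's policy and on the Lagrange multiplier, and both react to the player's own trajectories, even when the reward is fixed.

**Contribution.** We determine the minimax regret and violation of these games for large $T$, up to logarithmic factors.

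| | Ding et al. (2023) | This paper |
|---|---|---|
| Leading term | $(\lvert X\rvert+\lvert Y\rvert)L\sqrt{T(\lvert A\rvert+\lvert B\rvert)}$ | $L\sqrt{T(\lvert X\rvert\lvert A\rvert+\lvert Y\rvert\lvert B\rvert)}$, optimal |
| Feedback | full information | bandit |
| Strict feasibility | needed | not needed |
| Comparator | one equilibrium | all feasible pairs |
| Violation | over all $T$ episodes | over every interval |

Up to logarithms, our bound is at most theirs for every $T$. The algorithm is also rational, and it learns a constrained Nash equilibrium when the reward is fixed.

Two devices drive the proof. First, a critic with constant step size makes the bias of inexact importance weights telescope, however the losses adapt. Second, a multiplier that is halved whenever it reaches a growing cap accumulates enough negative regret to pay for the next cap.

**Related Work.** Occupancy-measure methods for adversarial Markov decision processes (MDPs) were developed by Zimin and Neu (2013), Rosenberg and Mansour (2019), and Jin et al. (2020). Square-root dependence on $|X|$, with larger powers of $L$, is due to Tiapkin et al. (2025), Kulkarni et al. (2026), and Levy et al. (2026). Closest to our primal step are Li and Tsuchiya (2026), who add temporal-difference errors to the loss, and Zhang (2026), who shifts the loss by a value estimate and reduces errors to squared Hellinger distances. We use both ideas. Their additive terms have degree four and five in $|X|$. Ours has degree three, with a larger power of $L$.

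We also borrow the log-barrier and its high-probability negative term (Lee et al., 2020), amortized bonuses (Jin et al., 2023), doubly robust estimation (Jiang and Li, 2016), and recent observations as predictions (Wei and Luo, 2018).

Without strict feasibility, Stradi et al. (2025) obtain $\tilde O(L|X|\sqrt{|A|T})$ for one agent, under a violation measure that, unlike ours, allows no cancellation. Yu et al. (2026) obtain $\tilde O(\sqrt T)$ in online convex optimization, and the black-box reduction of Castiglioni et al. (2022) gives $\tilde O(T^{3/4})$. Our dual step builds on exponential potentials (Sinha and Vaze, 2024) and coin betting (Orabona and Pál, 2016).

## 2. Problem Setup

The min-player moves in a layered MDP with states $X=X_0\cup\dots\cup X_L$ and actions $A$. The first and last layers are singletons, and an unknown kernel $P_1$ leads from each layer to the next. The max-player has its own MDP $(Y,B,P_2)$. The occupancy measure $q_1(x,a)$ of a policy is its probability of visiting $(x,a)$. We denote the sets of occupancy measures by $\Delta(P_1)$ and $\Delta(P_2)$.

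In episode $t$ the players choose policies $\pi^t,\mu^t$, with occupancy measures $q_1^t,q_2^t$. An adversary who knows the past chooses $r^t:X\times Y\times A\times B\to[0,1]$. Let $\mathcal F_t$ contain the past and these choices, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The expected total reward is
$$\langle q_1\cdot q_2,r\rangle=\sum_{\ell<L}\ \sum_{x\in X_\ell,\,y\in Y_\ell}\ \sum_{a,b}q_1(x,a)\,q_2(y,b)\,r(x,y,a,b).$$

There are $m$ constraints. The utilities $g^t:X\times A\to[0,1]^m$ and $h^t:Y\times B\to[0,1]^m$ have unknown fixed conditional means $g,h$. Given $\mathcal F_t$, the two trajectories and $(g^t,h^t)$ are mutually independent. For a budget $\mathbf b\in[0,2L]^m$, a pair is *feasible* if
$$G(q_1,q_2):=\langle q_1,g\rangle+\langle q_2,h\rangle-\mathbf b\le0 .$$
This includes both the coupled constraint and the side constraints of Ding et al. (2023).

A player observes its own trajectory and the rewards and own utilities incurred along it. After the episode it also observes the total excess
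$$v^t=\sum_{\ell<L}\big(g^t(x_\ell,a_\ell)+h^t(y_\ell,b_\ell)\big)-\mathbf b .$$

**Learning Performance.** We use
$$\mathrm{Regret}(T)=\max_{(q_1,q_2)\text{ feasible}}\ \sum_{t\le T}\langle q_1^t\cdot q_2-q_1\cdot q_2^t,\ r^t\rangle,\tag{1}$$
$$\mathrm{Regret}_1(T)=\max_{q_1:\ G(q_1,q_2^t)\le0\ \forall t}\ \sum_{t\le T}\langle (q_1^t-q_1)\cdot q_2^t,\ r^t\rangle,\tag{2}$$
$$\mathrm{Violation}(T)=\max_{j\le m}\ \max_{s\le\tau\le T}\Big[\sum_{t=s}^{\tau}\big(\langle q_1^t,g_j^t\rangle+\langle q_2^t,h_j^t\rangle-\mathbf b_j\big)\Big]_+ .\tag{3}$$
The max-player's individual regret $\mathrm{Regret}_2$ is defined symmetrically, and an empty maximum is $-\infty$.

Ding et al. evaluate the sum in (1) at one equilibrium in hindsight and the sum in (3) on $[1,T]$. Our measures therefore dominate theirs. The difference matters: in matching pennies with a slack constraint, their regret is zero for every algorithm.

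**Assumption 1 (Feasibility).** Some pair is feasible. No margin is required.

## 3. Proposed Algorithm

Algorithm 1, Capped-Lagrangian Actor–Critic (CLAC), runs one learner per player and links the two through a multiplier.

**Capped Lagrangian Step.** Play is divided into phases $k=1,2,\dots$. In phase $k$ the multiplier $\lambda^t\in\mathbb R_+^m$ satisfies $\|\lambda^t\|_1\le2^k$. At each step the two learners receive the respective costs
$$2^{-k-1}\big(r^t+\langle\lambda^t,g^t\rangle\big),\qquad 2^{-k-1}\big(1-r^t+\langle\lambda^t,h^t\rangle\big),\tag{4}$$
evaluated along the trajectories. Both costs lie in $[0,1]$. After the episode, set
$$\tilde\lambda_j^t=\lambda_j^t(1+\beta v_j^t)+\frac1{mT}.\tag{5}$$
If $\|\tilde\lambda^t\|_1>2^k$, we halve $\tilde\lambda^t$ and begin a new phase.

**Estimation of Confidence Sets.** We describe the min-player's learner and drop the player index. Write $i=(x,a)$ for a nonterminal pair, and $i_\ell$ for the pair visited in layer $\ell$ of the current episode. For a confidence level $\delta$ and a large universal constant $C_0$, put
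$$N=|X||A|,\qquad \iota=C_0\log\frac{2NT}\delta,\qquad \Gamma=L^2|X|N\iota^2,\qquad \epsilon=\frac1{L^2T},$$
$$\frac1\eta=L\sqrt{\frac{T\iota}N}+L^6|X|N\iota^5,\qquad \gamma=\frac1{\Gamma\iota},\qquad \kappa=\frac{N\gamma}\eta,\qquad \chi=\frac{|A|}{\eta L\iota^2}.\tag{6}$$

Let $n_t(i)$ be the number of visits to $i$ before episode $t$, rounded down to a power of two. Let $\bar P_t(\cdot|i)$ be the empirical law of the first $n_t(i)$ transitions from $i$. For an unvisited pair, take $n_t(i)=1$ and $\bar P_t(\cdot|i)$ uniform.

Let $\mathcal W_t$ be the set of occupancy measures $w(x,a,x')$ generated by a policy $\pi$ and a kernel $K$ such that, for all $x'$ in the next layer,
$$\pi(a|x)\ge\frac\epsilon{|A|},\qquad K(x'|i)\ge\frac\epsilon{|X|},\qquad \Big|\sqrt{K(x'|i)}-\sqrt{\bar P_t(x'|i)}\Big|\le\sqrt{\frac\iota{n_t(i)}}.\tag{7}$$
This is a nonempty polytope, and it changes only when $n_t$ does. The marginal $z(i)=\sum_{x'}w(i,x')$ of any of its points is at least $\epsilon^2/N$.

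**Lemma 1.** With probability at least $1-\delta/2$, for all $t,i,x'$,
$$\Big|\sqrt{P(x'|i)}-\sqrt{\bar P_t(x'|i)}\Big|\le\tfrac12\sqrt{\iota/n_t(i)} .$$

**Actor–Critic Mirror Descent Step.** The learner holds $w_t\in\mathcal W_t$, with marginal $z_t$, policy $\pi_t$, and kernel $K_t$, and it plays $\pi_t$. The initial point minimizes $-\sum_i\log z(i)$ over $\mathcal W_1$.

The critic starts at $Q_1=0$. Let $V_t(x)=\sum_a\pi_t(a|x)Q_t(x,a)$, with $V_t(x_L)=0$, and let $\alpha_t(x,a)=Q_t(x,a)-V_t(x)$. Given the observed costs $C_{t,\ell}$, set
$$e_t(i_\ell)=C_{t,\ell}+V_t(x_{\ell+1})-Q_t(i_\ell),\qquad Q_{t+1}=Q_t+e_t/2,\tag{8}$$
with $e_t=0$ off the trajectory.

Let $z_t(i|x')$ be the probability of reaching $i$ from $x'$ under $(\pi_t,K_t)$. Let $z_t'$ be the occupancy measure of $(\pi_{t+1},K_t)$. With $\rho_0=\nu_0=0$, define coordinatewise
$$\rho_t=\max_{s\le t}\frac1{z_s},\qquad \nu_t=|z_{t+1}-z_t'|,\qquad \hat H_t(i)=4L\iota\sum_{\ell<L}\frac1{n_t(i_\ell)}\sum_{x'\in X_{\ell+1}}z_t(i|x').$$
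The bonus and the loss estimate are
$$\phi_t=\frac{z_t(\rho_t-\rho_{t-1})}{8\eta}+\eta\iota^2e_t^2+\kappa\hat H_t+4L\min\Big\{1,\frac{\nu_{t-1}}\gamma\Big\},\qquad \hat c_t=\alpha_t+\frac{e_t-\phi_t}{z_t}.\tag{9}$$
The actor update is
$$w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W_{t+1}}\ \langle z,\hat c_t\rangle+D_t(w,w_t),\tag{10}$$
where
$$D_t(w,\bar w)=\frac1\eta\sum_i\Big(\frac{z(i)}{\bar z(i)}-1-\log\frac{z(i)}{\bar z(i)}\Big)+\chi\sum_i\big(n_t(i)+|X|\big)z(i)\,\mathrm{KL}\big(K(\cdot|i)\,\|\,\bar K(\cdot|i)\big).$$
This is the Bregman divergence of a log-barrier plus a weighted negative conditional entropy. Thus (10) is a convex program in $O(|X|^2|A|)$ variables, which we take to be solved exactly. The entropy term makes $K_t$ move slowly.

Define
$$\mathcal R(X,A)=\min\Big\{L\sqrt{|X||A|T}+L^6|X|^3|A|^2,\ \ L|X|\sqrt{|A|T}\Big\}.\tag{11}$$
When the second entry is smaller, the learner uses the simpler settings given at the end of Appendix C. Let $R_1=C_1\iota^6\mathcal R(X,A)$, where $C_1$ is the universal constant of Theorem 7. Define $R_2$ likewise for the max-player.

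> **Algorithm 1 (CLAC).** Input: $T$ and $p\in(0,1)$.
>
> Set $\delta=p/(4T)$, $\bar\iota=\log(10mT/p)$, $R=2(R_1+R_2)+3L\sqrt{T\bar\iota}$, and $\beta=1/(8R)$. Start with $k=1$ and $\lambda_j^1=1/(mT)$.
>
> For $t=1,\dots,T$:
> 1. Each player executes its learner's policy and updates the learner by (8)–(10), using the costs (4).
> 2. Each player computes $\tilde\lambda^t$ by (5).
> 3. If $\|\tilde\lambda^t\|_1\le2^k$, set $\lambda^{t+1}=\tilde\lambda^t$. Otherwise set $\lambda^{t+1}=\tilde\lambda^t/2$, increase $k$ by one, and restart the learners.

## 4. Performance Guarantees

Throughout, $\tilde O$ hides only universal constants and powers of $\log(m|X||A||Y||B|T/p)$.

**Theorem 2 (Regret and Constraint Violation).** Under Assumption 1, with probability at least $1-p$, Algorithm 1 satisfies
$$\mathrm{Regret}(T),\ \mathrm{Regret}_1(T),\ \mathrm{Regret}_2(T),\ \mathrm{Violation}(T)\ \le\ \tilde O\big(\mathcal R(X,A)+\mathcal R(Y,B)\big).$$
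In particular, if $T\ge L^{10}\max\{|X|^5|A|^3,|Y|^5|B|^3\}$, all four are
$$\tilde O\Big(L\sqrt{T(|X||A|+|Y||B|)}\Big).$$

A player's individual guarantee does not require the opponent to run the algorithm.

**Theorem 3 (Arbitrary Opponent).** Suppose only the min-player follows Algorithm 1, and the policies $\mu^t$ are arbitrary. With probability at least $1-p$, if the comparator set in (2) is nonempty, then $\mathrm{Regret}_1(T)$ and $\mathrm{Violation}(T)$ obey the bound of Theorem 2.

Against a stationary opponent, (2) is the regret to the constrained best response, so CLAC is rational. In self-play it finds an equilibrium.

**Corollary 4.** In Theorem 2, let $r^t\equiv r$, and let $\bar q_1,\bar q_2$ be the average occupancy measures. With probability at least $1-p$, every coordinate of $G(\bar q_1,\bar q_2)$, and the gain from every feasible unilateral deviation, is at most $\tilde O\big((\mathcal R(X,A)+\mathcal R(Y,B))/T\big)$.

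Neither leading term can be improved. By symmetry, assume $|Y||B|\le|X||A|$.

**Theorem 5 (Lower Bounds).** Let $3\mid L$, $|A|\ge2$, and $8\le W\le|A|^{L/3-1}$. There is a layered space with $|X|=\Theta(WL)$ such that the following hold for every algorithm and every $T\ge|X||A|$, even with fixed and known rewards and utilities.

1. In some game with a vacuous constraint, $\mathbb E\,\mathrm{Regret}(T)=\Omega(L\sqrt{|X||A|T})$.
2. In some feasible game, either $\mathbb E\,\mathrm{Regret}(T)>LT/12$ or $\mathbb E\,\mathrm{Violation}(T)=\Omega(L\sqrt{|X||A|T})$.

The comparator set in (2) also cannot be enlarged to all deviations that are feasible on average.

**Proposition 6.** Replace the condition in (2) by $G(q_1,\bar q_2)\le0$, and likewise for the max-player. If $3\mid T$, an adaptive adversary in a $2\times2$ game can force one of these two regrets, or the violation, to be at least $T/111$.

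## 5. Concluding Remarks

For zero-sum constrained MGs with independent transitions and large $T$, the minimax regret and violation are $\tilde\Theta(L\sqrt{T(|X||A|+|Y||B|)})$. Bandit feedback, adaptive rewards, and the absence of a feasibility margin do not change this rate.

We have not shown optimality below the threshold on $T$ in Theorem 2, and (3) still permits cancellation inside an interval. Removing these two limitations for games is a natural next step.

---

# Supplementary Materials

The symbol $\lesssim$ hides universal constants that do not depend on $C_0$. A quantity $\lesssim1/\iota$ is therefore below any prescribed constant once $C_0$ is large.

## A. Proofs of Theorems 2 and 3 and Corollary 4

The primal side rests on the following result, proved in Appendix C.

**Theorem 7.** Let $c_t:X\times A\to[0,1]$ be $\mathcal F_t$-measurable. Suppose each observed cost $C_{t,\ell}\in[0,1]$ has mean $c_t(i_\ell)$ given $\mathcal F_t$ and the learner's trajectory. Let $q_t$ be the true occupancy measure of $\pi_t$. There is a universal constant $C_1$ such that, with probability at least $1-\delta$,
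$$\sum_{t\le\tau}\langle q_t-q,c_t\rangle\le C_1\iota^6\,\mathcal R(X,A)\qquad\text{for all }\tau\le T\text{ and }q\in\Delta(P).$$

**Regret Analysis.** Since $|\beta v_j^t|\le1/12$, the multiplier satisfies $\lambda_j^t\ge1/(2mT)$, and $\|\lambda^t\|_1\le2^k$ in phase $k$. By conditional independence, the costs (4) meet the hypothesis of Theorem 7. Their means $c_1^t,c_2^t$ are obtained by averaging $r^t$ over the opponent's occupancy measure and replacing $g^t,h^t$ by $g,h$.

There are at most $T$ phases. Apply Theorem 7 to each learner conditionally on the start of each phase, padding with zero costs after the phase ends. The total failure probability is at most $2T\delta=p/2$.

Next apply Lemma 12(c), with $\bar\iota$ in place of $\iota$, to $2^{-k}\langle\lambda^t,v^t\rangle$ within each phase. Apply it also, with both signs, to each $v_j^t$ and to the summands in (3). These $T+4m$ events fail with total probability at most $p/2$.

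Fix a feasible pair, and let $\Delta_t$ be the $t$-th summand of (1). In phase $k$,
$$2^{k+1}\big(\langle q_1^t-q_1,c_1^t\rangle+\langle q_2^t-q_2,c_2^t\rangle\big)=\Delta_t+\langle\lambda^t,G(q_1^t,q_2^t)-G(q_1,q_2)\rangle\ge\Delta_t+\langle\lambda^t,\mathbb E_tv^t\rangle.\tag{12}$$
By the definition of $R$,
$$\sum_{t\in\text{phase }k}\big(\Delta_t+\langle\lambda^t,v^t\rangle\big)\le2^kR.\tag{13}$$

Let $J$ be the phase of episode $T$. Update (5) gives
$$\|\tilde\lambda^t\|_1=\|\lambda^t\|_1+\beta\langle\lambda^t,v^t\rangle+1/T .$$
The halving that ends phase $k$ removes more than $2^{k-1}$ from this norm. Telescoping yields
$$\beta\sum_{t\le T}\langle\lambda^t,v^t\rangle\ge\sum_{k<J}2^{k-1}-2=2^{J-1}-3 .$$
Summing (13) over phases and using $1/\beta=8R$, we obtain
$$\sum_{t\le T}\Delta_t\le2^{J+1}R-8R(2^{J-1}-3)=(24-2^{J+1})R.\tag{14}$$
Hence $\mathrm{Regret}(T)\le24R$.

For $\mathrm{Regret}_1$, let $\Delta_t$ be the summand of (2) and put $q_2^t$ in place of $q_2$ in (12). The max-player's term vanishes, so (14) holds whatever that player does. The same argument applies to $\mathrm{Regret}_2$.

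**Constraint Violation Analysis.** A comparator exists under the hypotheses of either theorem, and $\sum_t\Delta_t\ge-LT$. Thus (14) gives $2^{J+1}\le24+T$.

From $s\le\log(1+s)+s^2$ for $|s|\le1/2$, we have
$$\beta v_j^t\le\log\frac{\lambda_j^{t+1}}{\lambda_j^t}+\mathbb 1\{\text{halving at }t\}\log2+4\beta^2L^2 .$$
On any interval, therefore,
$$\sum_{t=s}^\tau v_j^t\le8R\big(\log(2^{J+2}mT)+J\log2\big)+4\beta L^2T\lesssim R\log(2mT).$$
Both $v_j^t$ and the summand in (3) have conditional mean $G_j(q_1^t,q_2^t)$. By the concentration events above, the three corresponding interval sums differ by $O(L\sqrt{T\bar\iota})=O(R)$. This proves Theorems 2 and 3.

For Corollary 4, note that $G(\bar q_1,\bar q_2)=T^{-1}\sum_tG(q_1^t,q_2^t)$, which we have just bounded. If $(q_1,\bar q_2)$ is feasible, substituting it into (1) gives $\langle(\bar q_1-q_1)\cdot\bar q_2,r\rangle\le24R/T$. Substituting a feasible $(\bar q_1,q_2)$ handles the max-player. ∎

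## B. Proof of Lemma 1

We may generate the successive transitions from each pair as an i.i.d. sequence. For an empirical frequency $\bar\theta$ of $n$ Bernoulli$(\theta)$ samples, Chernoff's bound and $\mathrm{kl}(\theta',\theta)\ge(\sqrt{\theta'}-\sqrt\theta)^2$ give
$$\Pr\big(|\sqrt{\bar\theta}-\sqrt\theta|\ge s\big)\le2e^{-ns^2}.$$
Take $s=\frac12\sqrt{\iota/n}$ and a union bound over $i$, $x'$, and $n\le T$. For unvisited pairs the claim is trivial. ∎

## C. Proof of Theorem 7

We work on the event of Lemma 1 and on the $O(N\iota)$ events of Lemma 12 invoked below. For large $C_0$, their intersection has probability at least $1-\delta$. Until the last part of this appendix we use the settings (6).

By induction, $0\le Q_t\le L-\ell$ on layer $\ell$. Define the Bellman residual and the shifted cost by
$$\zeta_t=c_t+PV_t-Q_t,\qquad \tilde c_t=\alpha_t+\zeta_t,$$
where $PV_t(i)=\sum_{x'}P(x'|i)V_t(x')$. Then $\mathbb E_te_t=q_t\zeta_t$, and $|\alpha_t|,|e_t|,|\zeta_t|,|\tilde c_t|\le L$. Since $\hat H_t\le4L|X|\iota$, the choices (6) give, coordinatewise,
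$$0\le\eta\phi_t\le\tfrac14,\qquad \eta|z_t\hat c_t|\le\tfrac12.\tag{15}$$

We first bound the model error, the critic's variance, and the movement of the iterates. We then show that $\hat c_t$ underestimates $\tilde c_t$ cumulatively.

**Lemma 8 (Model Error).** Let $H_t=\mathbb E_t\hat H_t$. Let $\mathbb P_t$ and $\mathbb K_t$ be the path probabilities of $\pi_t$ under $P$ and $K_t$. For each pair $i$, summing over paths from $x_0$ that end in $i$,
$$\sum\big(\sqrt{\mathbb P_t}-\sqrt{\mathbb K_t}\big)^2\le H_t(i).$$
Consequently, at each pair,
$$|q_t-z_t|\le\sum|\mathbb P_t-\mathbb K_t|\le\sqrt{H_t}\,(\sqrt{q_t}+\sqrt{z_t}),\qquad z_t\le2q_t+2H_t.\tag{16}$$
Moreover, $\sum_t\|\hat H_t\|_1\le4\Gamma$, $\ \sum_t\|H_t\|_1\le16\Gamma$, and $\sum_{t,i}q_t(i)/n_t(i)\le4N\iota$.

*Proof.* Let $\mathbb M_\ell$ be the hybrid path law that uses $P$ for transitions out of layers below $\ell$ and $K_t$ afterwards. Over paths ending in $i$,
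$$\sum\big(\sqrt{\mathbb M_{\ell+1}}-\sqrt{\mathbb M_\ell}\big)^2=\sum_{j\in X_\ell\times A}q_t(j)\sum_{x'}\Big(\sqrt{P(x'|j)}-\sqrt{K_t(x'|j)}\Big)^2z_t(i|x').$$
Each square on the right is at most $4\iota/n_t(j)$, by Lemma 1 and (7). The triangle inequality in $\ell_2$, followed by Cauchy–Schwarz over at most $L$ hybrids, proves the first claim. The same two inequalities give (16).

Each pair $j$ satisfies
$$\sum_t\mathbb 1\{j\text{ is visited in episode }t\}/n_t(j)\le2+\log_2T\le\iota .$$
Since $\sum_iz_t(i|x')\le L$, this gives $\sum_t\|\hat H_t\|_1\le4\Gamma$. For the last two claims, apply Lemma 12(b) to $\|\hat H_t\|_1\le4L^2|X|\iota$ and to $\sum_\ell1/n_t(i_\ell)\le L$. ∎

**Lemma 9 (Total Variance of the Critic).** $\ \sum_t\big(\|e_t\|_2^2+\langle q_t,\alpha_t^2\rangle\big)\lesssim L^2T+L^4\iota$.

*Proof.* Put $U_t=\sum_{\ell<L}\big(Q_t(i_\ell)^2-V_t(x_\ell)^2\big)$. Then $|U_t|\le L^3$ and $\mathbb E_tU_t=\langle q_t,\alpha_t^2\rangle$. Expanding (8),
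$$2\big(\|Q_{t+1}\|_2^2-\|Q_t\|_2^2\big)+\tfrac12\|e_t\|_2^2=\sum_{\ell<L}\Big(\big(C_{t,\ell}+V_t(x_{\ell+1})\big)^2-Q_t(i_\ell)^2\Big)\le2L^2-U_t .$$
The inequality uses $(C_{t,\ell}+V_t(x_{\ell+1}))^2\le V_t(x_{\ell+1})^2+2L$ and $V_t(x_L)=0$. Sum over $t$, using $Q_1=0$. By Lemma 12(c), replacing $U_t$ by $\mathbb E_tU_t$ costs at most $L^3\sqrt{2T\iota}\le L^2T+L^4\iota$. ∎

Define
$$\sigma_t=\eta\|z_t\hat c_t\|_2,\qquad S=\sum_{t\le T}\sigma_t^2,\qquad \Phi=\sum_{t\le T}\|\phi_t\|_1 .$$
Call episode $t$ *regular* if $n_{t+1}=n_t$ and $\sqrt L\sigma_t\le1/30$. The number $E$ of irregular episodes satisfies
$$E\le N\iota+900LS.\tag{17}$$
First-order optimality in (10) gives, for every $w\in\mathcal W_{t+1}$ with marginal $z$,
$$\langle z_{t+1}-z,\hat c_t\rangle\le D_t(w,w_t)-D_t(w,w_{t+1})-D_t(w_{t+1},w_t).\tag{18}$$

**Lemma 10 (Movement).** In a regular episode, replacing $\pi_t$ by $\pi_{t+1}$ multiplies every path probability by a factor in $[1-s_t,1+s_t]$, where $s_t=7\sqrt L\sigma_t\le1/4$. In such an episode, also, $z_{t+1}/z_t'\in[\frac12,2]$. Furthermore,
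$$S\lesssim N\iota,\qquad \Phi\lesssim N\iota/\eta .$$

*Proof.* Let $t$ be regular and set $d=z_{t+1}/z_t-1$. Since $\mathcal W_{t+1}=\mathcal W_t$, we may take $w=w_t$ in (18):
$$D_t(w_t,w_{t+1})+D_t(w_{t+1},w_t)\le\|d\|_2\,\sigma_t/\eta .$$
The barrier part of the left side is $\eta^{-1}\sum_id(i)^2/(1+d(i))\ge\eta^{-1}\|d\|_2^2/(1+\|d\|_2)$. Hence
$$\|d\|_2\le2\sigma_t,\qquad D_t(w_{t+1},w_t)\le2\sigma_t^2/\eta.\tag{19}$$
Let $d_\ell$ be the largest value of $|d|$ on layer $\ell$. On that layer, $|\log(\pi_{t+1}/\pi_t)|\le\log\frac{1+d_\ell}{1-d_\ell}\le3d_\ell$. Along a path these terms sum to at most $6\sqrt L\sigma_t\le1/5$, which proves the first claim. The second follows from $|z_t'/z_t-1|\le1/4$ and $|d|\le1/15$.

Now switch from $K_t$ to $K_{t+1}$ one layer at a time. This gives
$$\|\nu_t\|_1\le L\sum_iz_{t+1}(i)\,\|K_{t+1}(\cdot|i)-K_t(\cdot|i)\|_1 .$$
Pinsker's inequality, Cauchy–Schwarz, and (19) yield
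$$\sum_{t\text{ regular}}\|\nu_t\|_1\le L\Big(\sum_{t\text{ regular}}\sum_i\frac{z_{t+1}(i)}{n_t(i)+|X|}\Big)^{1/2}\Big(\frac{4S}{\eta\chi}\Big)^{1/2}\lesssim L^{5/2}\iota^2\sqrt{|X|S}.$$
In the last step we used $z_{t+1}\le4q_t+4H_t$, so that the double sum is $\lesssim L^2N\iota^2$ by Lemma 8.

We can now bound the contributions of the four terms of $\phi_t$ to $\eta\Phi$.

- The first contributes at most $N\iota$. Indeed, $z_t(\rho_t-\rho_{t-1})=1-\rho_{t-1}/\rho_t$, whose sum over $t$ is at most $1+\log(N/\epsilon^2)$.
- The second contributes $\lesssim\eta^2\iota^2(L^2T+L^4\iota)\lesssim N\iota$, by Lemma 9.
- The third contributes at most $4\eta\kappa\Gamma=4N/\iota$.
- The fourth contributes $\lesssim\eta LNE+\eta L^{11/2}|X|N\iota^5\sqrt{|X|S}\lesssim N+S/\iota+\sqrt{NS}$, by (6) and (17).

Thus $\eta\Phi\lesssim N\iota+S/\iota+\sqrt{NS}$. On the other hand, $z_t\hat c_t=z_t\alpha_t+e_t-\phi_t$. By (15), (16), and Lemmas 8 and 9,
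$$S\lesssim\eta^2\sum_t\big(\langle z_t,\alpha_t^2\rangle+\|e_t\|_2^2\big)+\eta\Phi\lesssim\eta^2(L^2T+L^4\iota+L^2\Gamma)+\eta\Phi\lesssim N+\eta\Phi .$$
Combining the two inequalities and absorbing $S/\iota$ and $\sqrt{NS}$ gives both bounds. ∎

The next lemma is the main step. The weight $1/z_t$ in (9) is wrong by the factor $q_t/z_t$. However, it multiplies $e_t=2(Q_{t+1}-Q_t)$. After summation by parts, the first-order bias depends only on how quickly this error changes.

**Lemma 11 (Cumulative Optimism).** For every pair $i$ and every $\tau\le T$,
$$\sum_{t\le\tau}\hat c_t(i)\le\sum_{t\le\tau}\tilde c_t(i).$$

*Proof.* We suppress $i$, and sums run over $t\le\tau$. The claim is equivalent to
$$\sum\Big(\frac{e_t}{z_t}-\zeta_t\Big)\le\sum\frac{\phi_t}{z_t}.$$
Let
$$F(q,z)=\frac{q-z}{\max\{q,z,\gamma\}^2},\qquad f_t=F(q_t,z_t),\qquad \omega_t=\frac1{z_t}-f_t,\qquad M_t=\max\{q_t,z_t,\gamma\}.$$
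These are $\mathcal F_t$-measurable, with $|f_t|\le1/z_t$ and $0\le\omega_t\le2/z_t$. Decompose
$$\frac{e_t}{z_t}-\zeta_t=\underbrace{\omega_t(e_t-q_t\zeta_t)}_{\text{noise}}+\underbrace{(\omega_tq_t-1)\zeta_t}_{\text{second-order bias}}+\underbrace{f_te_t}_{\text{first-order bias}}.$$

*Noise.* For each power of two $\varrho\in[1,2N/\epsilon^2]$, apply parts (a) and (b) of Lemma 12, respectively, to
$$\frac{\eta\iota^2}{4\varrho}\,\omega_te_t\,\mathbb 1\{1/z_t\le\varrho\}\qquad\text{and}\qquad\frac{\kappa\hat H_t}{z_t}\,\mathbb 1\{1/z_t\le\varrho\}.$$
Choosing $\varrho\in[\rho_\tau,2\rho_\tau)$ gives
$$\sum\omega_t(e_t-q_t\zeta_t)\le\sum\frac{\eta\iota^2e_t^2}{z_t}+\frac{8\rho_\tau}{\eta\iota},\qquad \sum\frac{\kappa H_t}{2z_t}\le\sum\frac{\kappa\hat H_t}{z_t}+\frac{8\rho_\tau}{\eta\iota}.\tag{20}$$

*Second-order bias.* We have
$$\omega_tq_t-1=\frac{(q_t-z_t)(M_t^2-q_tz_t)}{z_tM_t^2},$$
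and $|q_t-z_t|\le2\sqrt{H_tM_t}$ by (16). If $M_t=\max\{q_t,z_t\}$, the absolute value of this fraction is $(q_t-z_t)^2/(z_tM_t)\le4H_t/z_t$. If $M_t=\gamma$, it is at most $2\sqrt{\gamma H_t}/z_t$. Since $\kappa\ge32L$,
$$|(\omega_tq_t-1)\zeta_t|\le\frac{4LH_t+2L\sqrt{\gamma H_t}}{z_t}\le\frac{\kappa H_t}{4z_t}+\frac{8L^2\gamma}\kappa\,\rho_\tau.\tag{21}$$

*First-order bias.* By (8) and summation by parts,
$$\sum f_te_t=2\sum f_t(Q_{t+1}-Q_t)\le2L\rho_\tau+2L\sum_{t<\tau}|f_{t+1}-f_t|.\tag{22}$$
For irregular $t<\tau$, use $|f_{t+1}-f_t|\le2\rho_\tau$. For regular $t<\tau$, we change the policy first and the kernel second.

The policy change multiplies $\mathbb P_t$ and $\mathbb K_t$ by the same factor on each path. By Lemma 10 and (16),
$$|(q_{t+1}-z_t')-(q_t-z_t)|\le2s_t\sqrt{H_tM_t}.$$
Also, $\max\{q_{t+1},z_t',\gamma\}/M_t\in[1-s_t,1+s_t]$. Therefore
$$|F(q_{t+1},z_t')-f_t|\lesssim s_t\sqrt{H_t}\,M_t^{-3/2}\le\frac{s_t}{z_t}\sqrt{\frac{H_t}\gamma}.$$

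For the kernel change, direct differentiation gives $|\partial_zF(q,z)|\le\max\{z,\gamma\}^{-2}$ almost everywhere. Integrating between $z_t'$ and $z_{t+1}$, which are within a factor of two,
$$|f_{t+1}-F(q_{t+1},z_t')|\le\frac2{z_{t+1}}\min\Big\{1,\frac{\nu_t}\gamma\Big\}.$$
By the AM–GM inequality, every regular $t<\tau$ thus satisfies
$$2L|f_{t+1}-f_t|\le\frac{\kappa H_t}{4z_t}+O\Big(\frac{L^3\sigma_t^2}{\kappa\gamma}\Big)\rho_\tau+\frac{4L}{z_{t+1}}\min\Big\{1,\frac{\nu_t}\gamma\Big\}.\tag{23}$$

*Conclusion.* Add (20)–(23). The terms involving $e_t^2$, $\hat H_t$, and $\nu_t$ are covered by the last three terms of the bonus. What remains is at most a universal constant times
$$\rho_\tau\Big(\frac1{\eta\iota}+\frac{L^2T\gamma}\kappa+\frac{L^3S}{\kappa\gamma}+L(1+E)\Big).$$
By Lemma 10 and (17), the last three terms in the bracket are, up to constants, at most
$$\frac{\eta L^2T}N,\qquad \eta L^7|X|^2N^2\iota^7,\qquad L^2N\iota .$$
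Each is at most $1/(\eta\iota)$ by (6). For large $C_0$ the remainder is therefore at most $\rho_\tau/(8\eta)$. This is exactly the contribution of the first bonus term to $\sum\phi_t/z_t$. ∎

**Proof of Theorem 7.** Fix a policy $\pi$ with occupancy measure $q$. Mix $\pi$ and $P$ with the uniform distributions, using weight $\epsilon$, to get $\pi^\circ$ and $P^\circ$. Let $w^\circ$ be the occupancy measure of $(\pi^\circ,P^\circ)$, with marginal $u$.

Since $\sqrt\epsilon\le\frac12\sqrt{\iota/n_t}$, Lemma 1 shows that $w^\circ\in\mathcal W_t$ for all $t$. Coupling the trajectories gives $\|u-q\|_1\le4L^2\epsilon=4/T$.

For $|y|\le1/2$ we have
$$\sup_{d>-1}\{-dy-d+\log(1+d)\}=y-\log(1+y)\le y^2 .$$
Together with (15), this gives $\langle z_t-z_{t+1},\hat c_t\rangle-D_t(w_{t+1},w_t)\le\sigma_t^2/\eta$. Summing (18),
$$\sum_{t\le\tau}\langle z_t-u,\hat c_t\rangle\le\frac S\eta+D_1(w^\circ,w_1)+\sum_{t<\tau}(D_{t+1}-D_t)(w^\circ,w_{t+1}).$$

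By the optimality of $w_1$, the barrier part of $D_1(w^\circ,w_1)$ is at most $\eta^{-1}\sum_i\log(z_1(i)/u(i))\le N\iota/\eta$. Its entropy part is at most $\chi(1+|X|)L\iota$.

By (7) and Lemma 13, $\mathrm{KL}(P^\circ(\cdot|i)\|K_{t+1}(\cdot|i))\lesssim|X|\iota^2/n_{t+1}(i)$. Each $n_t(i)$ changes at most $\iota$ times, and $\sum_iu(i)=L$. The last sum is therefore $\lesssim\chi L|X|\iota^3=N\iota/\eta$. Hence
$$\sum_{t\le\tau}\langle z_t-u,\hat c_t\rangle\lesssim\frac{N\iota+S}\eta.\tag{24}$$

Flow conservation gives $\langle q',\tilde c_t\rangle=\langle q',c_t\rangle-V_t(x_0)$ for every $q'\in\Delta(P)$. Also $\langle q_t,\alpha_t\rangle=\langle z_t,\alpha_t\rangle=0$, because both measures have policy $\pi_t$. It follows that
$$\langle q_t-q,c_t\rangle=\langle q_t,\zeta_t\rangle-\langle q,\tilde c_t\rangle,\qquad \sum_ie_t(i)=\langle z_t,\hat c_t\rangle+\|\phi_t\|_1 .$$
Applying Lemma 12(a) to $-\eta e_t(i)$ for each $i$ gives
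$$\sum_{t\le\tau}\langle q_t,\zeta_t\rangle\le\sum_{t\le\tau}\sum_ie_t(i)+\eta\sum_{t\le T}\|e_t\|_2^2+\frac{N\iota}\eta .$$
Lemma 11 and $\|u-q\|_1\le4/T$ give
$$\sum_{t\le\tau}\langle q,\tilde c_t\rangle\ge\sum_{t\le\tau}\langle u,\hat c_t\rangle-4L .$$
Combining these with (24),
$$\sum_{t\le\tau}\langle q_t-q,c_t\rangle\lesssim\frac{N\iota+S}\eta+\Phi+\eta\sum_{t\le T}\|e_t\|_2^2.\tag{25}$$
By Lemmas 9 and 10, the right side is
$$\lesssim\frac{N\iota}\eta=\iota^{3/2}L\sqrt{NT}+\iota^6L^6|X|N^2 .$$
This is the bound corresponding to the first entry of (11).

**Settings for Small $T$.** When the second entry of (11) is smaller, set $Q_t\equiv0$, $\chi=0$, and $1/\eta=L\sqrt{T\iota/N}+|X|\iota^3$, breaking ties in (10) arbitrarily. Replace the last two terms of $\phi_t$ by $2\hat G_t$, where
$$\hat G_t(i)=4\sum_{\ell<L}\sum_{x'\in X_{\ell+1}}\Bigg(\sqrt{\frac{\iota K_t(x'|i_\ell)}{n_t(i_\ell)}}+\frac\iota{n_t(i_\ell)}\Bigg)z_t(i|x')\le8|X|\iota .$$
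Now $e_t$ is the observed cost and $\zeta_t=c_t$, and (15) still holds. Lemma 1 and (7) give $|P-K_t|\le4\sqrt{\iota K_t/n_t}+4\iota/n_t$. Telescoping over the hybrids of Lemma 8 then yields $|q_t-z_t|\le\mathbb E_t\hat G_t$.

Repeat the proof of Lemma 11 with $f_t=0$. The first inequality in (20) is unchanged, and the first-order term vanishes. With the same truncation at $\varrho$, Lemma 12(b) bounds the remaining bias by
$$\sum\frac{|q_t-z_t|}{z_t}\le\sum\frac{2\hat G_t}{z_t}+32|X|\iota^2\rho_\tau\le\sum\frac{2\hat G_t}{z_t}+\frac{32\rho_\tau}{\eta\iota}.$$
So Lemma 11, and with it (25), remain valid.

Here $\sum_t\|e_t\|_2^2\le LT$ and $S\lesssim\eta^2LT+\eta\Phi$. For each layer, $\sum_tn_t(i_\ell)^{-1/2}\lesssim\sqrt{|X_\ell||A|T}$. Hence
$$\sum_t\|\hat G_t\|_1\lesssim L\sum_{\ell<L}\sqrt{|X_\ell||X_{\ell+1}||A|T\iota}+L|X|N\iota^2\le L|X|\sqrt{|A|T\iota}+L|X|N\iota^2 .$$
The first two bonus terms still total $\lesssim N\iota/\eta$. Thus (25) is $\lesssim\iota^4\big(L|X|\sqrt{|A|T}+L|X|N\big)$. The regret is also at most $LT$, and $\min\{LT,L|X|N\}\le L|X|\sqrt{|A|T}$. This gives the second entry of (11). ∎

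## D. Proofs of Theorem 5 and Proposition 6

**Proof of Theorem 5.** We adapt the construction of Domingues et al. (2021). Let $n=L/3$. The max-player affects neither reward nor utility. The min-player's MDP contains three absorbing chains, called *good*, *bad*, and *safe*, each with one state per layer.

At $x_0$, one action enters a deterministic tree that reaches $W$ states in layer $n$. All other actions enter the safe chain. Each of the layers $n,\dots,2n-1$ has $W$ corridor states. At a corridor state, the first action continues along the corridor, which ends in the bad chain. Every other action is an *arm*. An arm leads to the bad chain with probability $\frac12+\varepsilon$ and to the good chain otherwise.

There are $M=Wn(|A|-1)=\Theta(|X||A|)$ arms, and $8\le M\le T$. Put $\varepsilon=\sqrt{M/(128T)}$. Call this kernel $P^{(0)}$. Let $P^{(j)}$ be the same kernel, except that arm $j$ leads to the bad chain with probability $\frac12$.

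Let $T_j$ count the plays of arm $j$. Some $j$ has $\mathbb E^{(0)}T_j\le T/M$. For this $j$, the divergence between the laws of the history under $P^{(0)}$ and $P^{(j)}$ is at most $4\varepsilon^2T/M$. Pinsker's inequality gives
$$\mathbb E^{(j)}T_j\le T/M+T\sqrt{2\varepsilon^2T/M}\le T/4 .$$
In both games below, rewards and utilities vanish outside layers $2n,\dots,3n-1$.

For part 1, the reward is $1$ on the bad and safe chains and $0$ on the good chain. Every choice other than arm $j$ has expected reward at least $n\varepsilon$ above that of arm $j$. Hence $\mathbb E^{(j)}\mathrm{Regret}(T)\ge3n\varepsilon T/4$.

For part 2, the reward is $1$ on the safe chain only. The utility is $0$, $1$, and $\frac12$ on the good, bad, and safe chains, and the budget is $n/2$. Arm $j$ is feasible and has reward zero. So if $\mathbb E^{(j)}\mathrm{Regret}(T)\le nT/4$, the safe chain is used at most $T/4$ times in expectation. Every choice other than the safe chain and arm $j$ exceeds the budget by at least $n\varepsilon$ in expectation. Hence $\mathbb E^{(j)}\mathrm{Violation}(T)\ge n\varepsilon T/2$.

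Finally, $n\varepsilon T=\Theta(L\sqrt{|X||A|T})$. ∎

**Proof of Proposition 6.** The two-stage argument follows the idea of Mannor et al. (2009). Take $L=1$, actions $a,b\in\{0,1\}$, utilities $g(a)=a$ and $h(b)=b$, and budget $1$. Let $T=3n$, and let the reward be $(2-\theta_ta+\theta_t'b)/4$. Denote the two modified regrets by $\bar R_1,\bar R_2$.

In the first $n$ episodes, set $\theta_t=\theta_t'=1$. Let $s_1,s_2$ be the sums of the players' probabilities of action $1$ over these episodes. Then $s_1+s_2\le n+\mathrm{Violation}(T)$. By symmetry, assume $s_2\ge s_1$.

In the remaining episodes, set $\theta_t=0$ and $\theta_t'=-1$, and let $s_2'$ be the max-player's corresponding sum. The max-player may deviate to action $0$. The min-player may deviate to playing action $1$ with probability $1-(s_2+s_2')/(3n)$. Therefore
$$4\bar R_2\ge s_2'-s_2,\qquad 4\bar R_1\ge n-\tfrac13(s_2+s_2')-s_1 .$$
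It follows that
$$4\bar R_1+\tfrac43\bar R_2\ge n-s_1-\tfrac23s_2\ge n-\tfrac56(s_1+s_2)\ge\tfrac n6-\tfrac56\mathrm{Violation}(T).$$
So one of the three quantities is at least $n/37=T/111$. ∎

## E. Supporting Lemmas

Both lemmas are standard.

**Lemma 12.** Let $U_t$ be $\mathcal F_{t+1}$-measurable. Each of the following holds with probability at least $1-e^{-\iota}$, simultaneously for all $\tau\le T$.

- (a) If $|U_t|\le\frac12$, then $\sum_{t\le\tau}(U_t-\mathbb E_tU_t)\le\sum_{t\le\tau}U_t^2+\iota$.
- (b) If $0\le U_t\le M$, then $\sum_{t\le\tau}\mathbb E_tU_t\le2\sum_{t\le\tau}U_t+2M\iota$.
- (c) If $|U_t|\le M$, then $\sum_{t\le\tau}(U_t-\mathbb E_tU_t)\le M\sqrt{2T\iota}$.

*Proof.* For (a), $\mathbb E_te^{U_t-U_t^2}\le1+\mathbb E_tU_t\le e^{\mathbb E_tU_t}$. For (b), $\mathbb E_te^{-U_t/M}\le e^{-\mathbb E_tU_t/(2M)}$. In each case, apply Ville's inequality to the resulting supermartingale. Part (c) is the maximal Azuma–Hoeffding inequality. ∎

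**Lemma 13.** Let $\iota\ge1$, and let $P,K$ be distributions on a finite set with $K\ge e^{-\iota}$ everywhere. Then
$$\mathrm{KL}(P\|K)\lesssim\iota\sum\big(\sqrt P-\sqrt K\big)^2 .$$

*Proof.* For $s\ge0$,
$$s\log s-s+1\lesssim(1+\max\{0,\log s\})(\sqrt s-1)^2,$$
because the ratio of the two sides is continuous away from $s=1$ and has finite limits at $0$, $1$, and $\infty$. Put $s=P/K$, multiply by $K$, and sum. ∎
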